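\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathptmx}
\usepackage[round]{natbib}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Lem}[Thm]{Lemma}
\theoremstyle{definition}
\newtheorem{Rem}[Thm]{Remark}
\newtheorem{Exam}[Thm]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Ew}{\operatorname{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\T}{^{\mathrm T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\LR}{\mathcal L}
\newcommand{\I}{\mathcal I}

\title{Generalized Pareto Autoregressions beyond $L_2$ Differentiability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study generalized Pareto time series of any order whose log-scale and shape are linear in
logarithms of past observations, with nonnegative scale and positive shape coefficients. We give a
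necessary and sufficient condition for stationarity, and find the marginal tail, the extremal index and
the limit experiment throughout the stationary region. Local asymptotic normality holds exactly when the
feedback coefficients sum to at most one. Beyond this value the limit has a Poisson factor, and the scale
coefficients have rate $n^{1/(1+\kappa)}$ for a Kesten index $\kappa<1$. In all these cases the
posterior mean is locally asymptotically minimax and posterior quantiles are asymptotically exact
confidence limits, for any continuous positive prior on a compact box around the true parameter.

\smallskip\noindent\textbf{MSC} 62B15, 62F12, 62M05, 60G70
\end{abstract}

\section{Motivation}

\citet{PRK} gave sufficient conditions for $L_2$ differentiability, and hence for \emph{local asymptotic
normality} (LAN), of generalized linear models (GLMs) whose errors need not form an exponential family.
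Their main application is a time series with errors of extreme value type, in which scale and shape are
regressed on past observations. They expect such feedback to govern the extremal index, and leave open
whether the series is stationary. They also point out that too strong a dependence makes the past
``over-informative'', so that their conditions fail. Where does this happen, and how should one then do
inference?

We answer these questions for errors with a generalized Pareto distribution (GPD), in the model
\begin{equation}\label{model}
\begin{gathered}
X_t\mid\text{past}\sim{\rm GPD}(\sigma_t,\xi_t),\\
\log\sigma_t=a_0+\sum_{j=1}^pa_j\log(e+X_{t-j}),\qquad
\xi_t=b_0+\sum_{j=1}^pb_j\log(e+X_{t-j}).
\end{gathered}
\end{equation}
The scale has the canonical log link. The shape grows logarithmically in past observations, which is the
growth that \citet[Example~3.3]{PRK} suggest for the GPD. We assume that the true parameter has
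$a_1,\dots,a_p\ge0$ and $b_0,\dots,b_p>0$. Negative feedback and generalized extreme value errors are not
treated.

The series has a stationary version if and only if a Lyapunov exponent $\gamma$ is negative. Its tail then
decays like $(\log x)^{-\kappa}$ for some $\kappa>0$, and its extremes cluster. The total feedback
$\varrho=\sum_{j=1}^p(a_j+b_j)$ divides the stationary region into three nonempty parts.
\begin{center}
\begin{tabular}{lllll}
&&$L_2$ differentiable&rate for $a_1,\dots,a_p$&limit experiment\\ \hline
$\varrho<1$&$\kappa>1$&yes&$\sqrt n$&Gaussian\\
$\varrho=1$&$\kappa=1$&no&$\sqrt{n\log n}$&Gaussian\\
$\varrho>1$&$\kappa<1$&no&$n^{1/(1+\kappa)}$&Gaussian $\otimes$ Poisson
\end{tabular}
\end{center}
The other coefficients always have rate $\sqrt n$. We also show that one procedure, which uses neither
$\kappa$ nor the regime, gives efficient estimators and asymptotically exact confidence intervals in all
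three cases.

The Poisson factor appears although the likelihood is analytic and the support does not depend on the
parameter. Informally, the reason is as follows. When the regressors have large size $y$, so has the
shape, and $\log X_t$ looks like an exponential variable with scale of order $y$ whose left endpoint has
been smoothed. A change of the scale coefficients by $1/y$ moves this endpoint by an amount of order one.
An observation falls near the endpoint with probability of order $1/y$. About $ny^{-\kappa}$ regressors
have size $y$, so the change becomes detectable when $ny^{-1-\kappa}\approx1$.

The closest models in the literature are the autoregressive Fr\'echet model of \citet{ZZC}, which has
bounded feedback, and the score-driven Pareto models of \citet{DLSZa,DLSZb}. These papers give conditions
for stationarity and for asymptotic normality of the maximum likelihood estimator. At high levels the
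logarithm of our series follows a recursion of GARCH type. Accordingly, our results on stationarity and
extremes parallel those of \citet{BP}, \citet{CP} and \citet{HRRV}. The statistical behavior is different:
in GARCH models, $\sqrt n$-normality extends over the whole stationary region \citep{FZ}. Rates that depend
on a Kesten index arise in duration models, where they are slower than the usual rate and are caused by a
random sample size \citep{CMRV}. Faster rates are known for autoregressions with stable errors \citep{ACD}
and for endpoint parameters \citep{Smith}. For Poisson limit experiments in general see \citet{JMS}. We
know of no earlier determination of the limit experiments of a tail-shape autoregression with infinite
Fisher information.

Several methods are borrowed. The tail is found by the implicit renewal argument of \citet{Goldie}, and the
critical case $\gamma=0$ by a test function in the manner of \citet{Lamperti}. Likelihoods are controlled
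through Hellinger processes \citep{JS}, and posteriors by the method of \citet{IH}. That Bayes procedures
are efficient and calibrated in translation invariant limits goes back to \citet{Pitman} and
\citet{Strasser}; \citet{HP} and \citet{CH} use this for parameter-dependent supports.

Section~\ref{main} states the results, Section~\ref{examples} gives examples, and the appendix contains the
proofs.

\section{Main Results}\label{main}

The law ${\rm GPD}(\sigma,\xi)$ has survival function $(1+\xi x/\sigma)^{-1/\xi}$, $x>0$. Write
$a=(a_1,\dots,a_p)\T$, $b=(b_1,\dots,b_p)\T$ and
\[
\beta=(\eta,a),\qquad \eta=(a_0,b_0,b),\qquad
\beta\in\mathcal B=\R\times(0,\infty)^{p+1}\times\R^p\subset\R^m,\qquad m=2p+2 .
\]
Put $Y_t=\log(e+X_t)$. The regressors $Z_t=(Y_t,\dots,Y_{t-p+1})\T$ form a Markov chain on
$S=[1,\infty)^p$. With i.i.d.\ standard exponential variables $\eps_t$ and $\xi(z)=b_0+b\T z$,
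model~\eqref{model} reads
\begin{equation}\label{rec}
X_t=\sigma_t\,(e^{\xi_t\eps_t}-1)/\xi_t,\qquad
\log\sigma_t=a_0+a\T Z_{t-1},\qquad \xi_t=\xi(Z_{t-1}).
\end{equation}
Let $P^n_\beta$ be the law of $X_1,\dots,X_n$ for a fixed starting value $Z_0\in S$. It is defined for all
$\beta\in\mathcal B$; the restriction $a\ge0$ below concerns only the true parameter. Throughout, $|\cdot|$
is the $\ell_1$ norm, $\R_+=[0,\infty)$, and vector inequalities are componentwise.

Let $a\ge0$. Define the random matrices $A_t$ by
\[
A_tz=\big((a+b\eps_t)\T z,\;z_1,\dots,z_{p-1}\big)\T ,
\]
and put $\Pi_n=A_n\cdots A_1$, with $\Pi_0$ the identity, and
\[
\gamma=\lim_n n^{-1}\Ew\log\|\Pi_n\|,\qquad k(s)=\lim_n(\Ew\|\Pi_n\|^s)^{1/n}.
\]
The function $k$ is log-convex, $k(0)=1$, and $k(s)\ge\Ew(b_1\eps_1)^s\to\infty$. If $\gamma<0$, then
$k(s)<1$ for small $s>0$, so there is a unique $\kappa>0$ with $k(\kappa)=1$.

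We use the following part of the renewal theory of \citet[proof of Thm.~3]{K73} and \citet{K74}; see
\citet{BDGM} for a later account.

\begin{Prop}[Kesten]\label{kesten}
Let $a\ge0$, $\gamma<0$ and $\R^p_*=\R_+^p\setminus\{0\}$.
\begin{enumerate}
\item[(K.1)] For $0<s\le\kappa$ there is a nondecreasing function $h_s$ on $\R^p_+$, homogeneous of degree
$s$, with $h_s(x)\asymp|x|^s$ and $\Ew h_s(A_1x)=k(s)h_s(x)$.
\item[(K.2)] There is a Radon measure $\mu_0\ne0$ on $\R^p_*$, homogeneous of degree $-\kappa$ and
invariant under the kernel $x\mapsto{\rm law}(A_1x)$, such that
\[
\lim_{r\to\infty}r^\kappa\sum_{n\ge0}\Ew f(\Pi_nx/r)=h_\kappa(x)\int f\,d\mu_0
\qquad\text{for all }x\in\R^p_*,\ f\in C_c(\R^p_*).
\]
\end{enumerate}
\end{Prop}

The hypotheses of this theory hold here. The matrices are nonnegative and a.s.\ have no zero row or
column. The product $\Pi_p$ is a.s.\ strictly positive, and its possible spectral radii fill an interval.
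Finally, the column sums of $A_1$ lie between positive multiples of $\eps_1$ and of $1+\eps_1$, which gives
the moment conditions.

\subsection{Stationarity and Extremes}

\begin{Thm}\label{stat}
Let $\beta\in\mathcal B$ with $a\ge0$. The chain $(Z_t)$ has a stationary law if and only if $\gamma<0$.
In that case the following hold, where $Z$ has the stationary law.
\begin{enumerate}
\item[(i)] The stationary law is unique and the chain is geometrically ergodic.
\item[(ii)] For a positive multiple $\mu$ of $\mu_0$, we have $r^\kappa P(Z/r\in B)\to\mu(B)$ as
$r\to\infty$ for all $\mu$-continuity sets $B$ bounded away from $0$. The stationary series satisfies
$P(X_t>x)\sim\mu(z_1>1)(\log x)^{-\kappa}$.
\item[(iii)] The stationary series $(X_t)$ has extremal index
\[
\theta=\frac1{\mu(z_1>1)}\int_{z_1>1}P\Big(\sup_{t\ge1}(\Pi_tz)_1\le1\Big)\,\mu(dz)\in(0,1).
\]
\item[(iv)] $\kappa>1$, $\kappa=1$ or $\kappa<1$ according as $\varrho<1$, $\varrho=1$ or $\varrho>1$.
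\end{enumerate}
\end{Thm}

\subsection{Limit Experiments}

In the coordinates $(\log\sigma,\xi)$ the GPD has Fisher information
\[
\frac1{(1+\xi)(1+2\xi)}\begin{pmatrix}1+\xi&1\\1&2\end{pmatrix}.
\]
Let $\I(z)$ be the resulting information for $\beta$ in one observation with regressor $z$. Its
$\eta$-block $\I_\eta(z)$ is bounded on $S$. Its $a$-block is $zz\T/(1+2\xi(z))$, which has size $|z|$.
For $\gamma<0$ put
\[
\I_\eta=\Ew\I_\eta(Z),\qquad \nu(dz)=\frac{\mu(dz)}{b\T z},\qquad
\mathcal J=\frac14\int_{1<|z|\le e}zz\T\,\nu(dz),\qquad L(w)=\frac1{1+e^{-w}} .
\]
For $u=(g,v)\in\R^{p+2}\times\R^p$ define the local alternatives
\[
\beta_{n,u}=\Big(\eta+\frac g{\sqrt n},\;a+\frac v{r_n}\Big),\qquad
r_n=\begin{cases}\sqrt n,&\varrho<1,\\ \sqrt{n\log n},&\varrho=1,\\ n^{1/(1+\kappa)},&\varrho>1,\end{cases}
\]
and the likelihood ratios $\LR_n(u)=dP^n_{\beta_{n,u}}/dP^n_\beta$.

\begin{Thm}\label{limit}
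Let $\beta\in\mathcal B$ with $a\ge0$ and $\gamma<0$. Under $P^n_\beta$, the finite-dimensional
distributions of $\LR_n$ converge to those, under $u=0$, of the likelihood ratio process $\LR$ of the
following experiment.
\begin{enumerate}
\item[(i)] If $\varrho<1$, one observes a vector with law $\mathcal N(u,\I^{-1})$, where $\I=\Ew\I(Z)$.
\item[(ii)] If $\varrho=1$, one observes independent vectors with laws $\mathcal N(g,\I_\eta^{-1})$ and
$\mathcal N(v,\mathcal J^{-1})$.
\item[(iii)] If $\varrho>1$, one observes a vector with law $\mathcal N(g,\I_\eta^{-1})$ and an independent
Poisson process on $\R^p_*\times\R$ with intensity
\begin{equation}\label{pois}
L(w-v\T z)\,\nu(dz)\,dw .
\end{equation}
\end{enumerate}
In each case the laws of the limit experiment are mutually equivalent. The GLM with regressors distributed
as $Z$ is $L_2$ differentiable at $\beta$ if and only if $\varrho<1$. If $\varrho>1$, there are no matrices
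$D_n\to0$ for which $(P^n_{\beta+D_nh})_{h\in\R^m}$ is LAN with nonsingular information.
\end{Thm}

\begin{Rem}
For deterministic carriers it is natural to normalize by the sum of the individual informations
\citep[Sec.~2.2]{PRK}. For $\varrho>1$ this gives the wrong order. Indeed $\int(v\T z)^2\nu(dz)=\infty$ for
$v\ne0$, so Lemma~\ref{lln}, applied to truncations, shows that
$r_n^{-2}\sum_{t\le n}(v\T Z_{t-1})^2/(1+2\xi_t)\to\infty$ in probability.
\end{Rem}

\subsection{Efficient Estimators and Confidence Limits}

Let $\mathcal K\subset\mathcal B$ be a compact box, which may contain nonstationary parameters. Fix a prior
with a continuous positive density on $\mathcal K$, and let $\hat\beta_n$ be the posterior mean. In the
limit experiment put
\[
\pi(u)=\LR(u)\Big/\int\LR(u')\,du',\qquad \hat u=\int u\,\pi(u)\,du .
\]
Thus $\hat u$ is the Pitman estimator. Its law is always taken under $u=0$. Let $r_{n,j}$ be the rate of
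coordinate $j$, that is, $\sqrt n$ for the coordinates of $\eta$ and $r_n$ for those of $a$.

\begin{Thm}\label{est}
Let $\beta$ be an interior point of $\mathcal K$ with $a\ge0$ and $\gamma<0$, let $1\le j\le m$, and let
$(u_n)$ be bounded. Then $\pi$ and $\hat u$ are well defined, $0<\Ew\hat u_j^2<\infty$, and the following
hold.
\begin{enumerate}
\item[(i)] Under $\beta_{n,u_n}$, the error $r_{n,j}(\hat\beta_n-\beta_{n,u_n})_j$ converges in law to
$\hat u_j$.
\item[(ii)] Under $\beta_{n,u_n}$, the interval between the posterior $\alpha_1$- and $\alpha_2$-quantiles
of coordinate $j$ covers $(\beta_{n,u_n})_j$ with probability tending to $\alpha_2-\alpha_1$, for
$0\le\alpha_1<\alpha_2\le1$.
\item[(iii)] Every sequence of estimators $T_n$ satisfies
\[
\lim_{K\to\infty}\lim_{M\to\infty}\liminf_{n\to\infty}\sup_{|u|\le M}
\Ew_{\beta_{n,u}}\big[K\wedge r_{n,j}^2(T_n-\beta_{n,u})_j^2\big]\ \ge\ \Ew\hat u_j^2 .
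\]
For $T_n=\hat\beta_n$ the limit in $n$ exists and equality holds.
\end{enumerate}
\end{Thm}

\section{Examples}\label{examples}

\begin{Exam}[Shape feedback of order one]
Let $p=1$ and let the true scale coefficient be $a=0$. Then $\gamma=\log b+\Gamma'(1)$, so the series has a
stationary version exactly for $b<e^{-\Gamma'(1)}\approx1.781$. The two indices are given by
\[
b^\kappa\,\Gamma(1+\kappa)=1,\qquad
\theta=\Ew\Big(1-\max_{t\ge1}\,(b^t\eps_1\cdots\eps_t)^\kappa\Big)_+ .
\]
By dominated convergence $\theta$ is continuous in $b$. It tends to $1$ as $b\to0$, and to $0$ at the
boundary of stationarity, where $\kappa\to0$. So shape feedback alone produces every extremal index in
$(0,1)$. For $b=4/\pi$ we get $\kappa=1/2$, and a departure of $a$ from zero is detectable at rate
$n^{2/3}$.
\end{Exam}

\begin{Exam}[Logarithmic shape with unit slope]
Let $p=1$ and $b=1$, so that $\xi_t\sim\log X_{t-1}$ for large $X_{t-1}$. A stationary version exists
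exactly when $\Ew\log(a+\eps_1)<0$, that is, for $a$ below a value near $0.285$. At $a=0$ the model is LAN,
with rate $\sqrt{n\log n}$ for $a$. At every $a>0$ in the stationary range LAN fails, and
Theorem~\ref{est} still applies.
\end{Exam}

\begin{Exam}[Arbitrary order]
Let $\varrho\le1$, and let $y>0$ be a left Perron vector of $\Ew A_1$. Then $\Ew y\T A_1x\le y\T x$, and
$y\T A_1x$ is nondegenerate for $x\in\R^p_*$. The strict Jensen inequality and compactness of the simplex
give $\Ew(y\T A_1x)^{1/2}\le q\,(y\T x)^{1/2}$ with $q<1$. Hence $\gamma<0$. Such an inequality persists
under small changes of $a\ge0$ and $b$. For every $p$, the stationary region therefore contains
$\{\varrho\le1\}$ and an open set of parameters with $\varrho>1$.
\end{Exam}

\appendix
\section{Proofs}

The letters $c,C$ denote positive constants which may change from line to line. We write $\Ew_z$ for
expectation given $Z_0=z$.

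\subsection{Proof of Theorem~\ref{stat}}

For positive vectors let $d(x,x')=\max_j|\log(x_j/x_j')|$. Multiplication by $\Pi_n$ does not increase $d$.

\begin{Lem}\label{lin}
Given $Z_0=z\in S$, we have $|Z_1|\vee|A_1z|\le C(1+\eps_1)|z|$, and for every $s\ge0$
\begin{equation}\label{dist}
\Ew_z\big[(|Z_1|\vee|A_1z|)^s\,d(Z_1,A_1z)\big]\le C_s|z|^{s-1/3}.
\end{equation}
\end{Lem}

\begin{proof}
Write $\eps=\eps_1$ and $\xi=\xi(z)$. The two vectors differ only in their first coordinates, $Y_1$ and
$y=(a+b\eps)\T z$. Here $c\eps|z|\le y\le C(1+\eps)|z|$. By \eqref{rec},
\[
\log X_1=y+a_0+b_0\eps+\log\frac{1-e^{-\xi\eps}}\xi,\qquad
\frac1{\xi+1/\eps}\le\frac{1-e^{-\xi\eps}}\xi\le\frac1{b_0}.
\]
Since $Y_1-\log^+X_1$ is bounded, $Y_1\le y+C(1+\eps)$, which gives the first claim.

If $\eps\ge|z|^{-1/2}$, then also $Y_1\ge\max\{1,\,y-C(1+\log|z|)\}$. Hence
$|\log(Y_1/y)|\le C|z|^{-1/3}$. If $\eps<|z|^{-1/2}$, then $Y_1$ and $y$ both lie in $[c\eps,C\eps^{-2}]$,
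so $|\log(Y_1/y)|\le C(1+|\log\eps|)$. Integration over $\eps$ gives \eqref{dist}.
\end{proof}

\paragraph{No stationary law for $\gamma\ge0$.}
The chain $y\mapsto A_1\T y/|A_1\T y|$ on the simplex is Feller, so it has an invariant law $\chi$. Put
$V(x)=\int\log(y\T x)\,\chi(dy)$. All entries of $\Pi_p$ lie between $c\prod_{i\le p}(1\wedge\eps_i)$ and
$C\prod_{i\le p}(1+\eps_i)$. Invariance therefore gives $\int\log y_j\,\chi(dy)>-\infty$ for each $j$, so
$V(x)-\log|x|$ is bounded. Invariance also shows that $\Delta=V(A_1z)-V(z)$ has a mean that does not depend
on $z$. By iteration this mean is $\gamma$. Uniformly in $z$ we have $\Ew|\Delta|\le C$ and
$P(\Delta\ge1)\ge c$.

Let $\varphi$ be convex with $0\le\varphi'\le1$ and $\varphi(x)=x-\log x$ for $x\ge2$. For $x>2$,
\[
\varphi(x+\Delta)\ge\varphi(x)+\varphi'(x)\Delta+\frac{1\{\Delta\ge1\}}{2(x+1)^2}.
\]
If $\gamma\ge0$, this and \eqref{dist} with $s=0$ give, for large $|z|$,
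\[
\Ew_z\varphi(V(Z_1))-\varphi(V(z))\ge c(\log|z|)^{-2}-C|z|^{-1/3}>0 .
\]
Take $M$ so large that this holds wherever $G=(\varphi\circ V-M)_+$ is positive. As $Y_1$ is unbounded from
every starting point,
\begin{equation}\label{sub}
\Ew_zG(Z_1)>G(z)\qquad\text{for all }z\in S.
\end{equation}
Under a stationary law, $G(Z_1)-G(Z_0)$ would be integrable. Truncating $G$ and using dominated convergence
shows that its mean would be zero. This contradicts \eqref{sub}.

\paragraph{Part (i).}
From now on $\gamma<0$. Since $h_s$ is monotone and homogeneous,
$|h_s(x)-h_s(x')|\le C(|x|\vee|x'|)^sd(x,x')$. By (K.1) and \eqref{dist},
\begin{equation}\label{drift}
|\Ew_zh_s(Z_1)-k(s)h_s(z)|\le C|z|^{s-1/3},\qquad 0<s\le\kappa .
\end{equation}
For $s<\kappa$ we have $k(s)<1$, so this is a geometric drift towards bounded sets. For $t\ge p$ the
$t$-step transition density is positive on $(1,\infty)^p$. For $t=p$ it is bounded below on $[2,3]^p$,
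uniformly over bounded sets of starting points. So the chain is irreducible and aperiodic, and bounded sets
are small. By \citet[Thms.~15.0.1 and 16.0.1]{MT} there is a unique stationary law, and for every
$s\in(0,\kappa)$ we have $\Ew|Z|^s<\infty$ and, with some $q<1$,
\begin{equation}\label{erg}
|\Ew_zF(Z_t)-\Ew F(Z)|\le Cq^t|z|^s\sup_{x\in S}|F(x)|/|x|^s .
\end{equation}

\paragraph{Part (ii).}
The sequence $h_\kappa(\Pi_nx)$ is a nonnegative martingale. So $\Pi_nx$ visits an annulus
$\{1/K\le|\cdot|\le K\}$ with probability at most $C_K|x|^\kappa$. Starting in the annulus, the expected
number of visits is bounded, by (K.1) with $s<\kappa$. Thus
\begin{equation}\label{visits}
\sum_{n\ge0}P(1/K\le|\Pi_nx|\le K)\le C_K(1\wedge|x|^\kappa).
\end{equation}
Let $f\in C_c(\R^p_*)$ be Lipschitz and $U_r(x)=\sum_{n\ge0}\Ew f(\Pi_nx/r)$. Then $U_r$ is bounded and
$U_r(x)=f(x/r)+\Ew U_r(A_1x)$. For the stationary chain it follows that
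\[
\Ew f(Z/r)=\Ew[U_r(Z_1)-U_r(A_1Z_0)].
\]
If $d(x,x')\le1$, then $|f(\Pi_nx/r)-f(\Pi_nx'/r)|$ is at most $Cd(x,x')$, and it vanishes unless
$\Pi_nx/r$ lies in a fixed annulus. Using \eqref{visits}, both in this case and when $d(x,x')>1$, we obtain
\[
r^\kappa|U_r(x)-U_r(x')|\le C(|x|\vee|x'|)^\kappa d(x,x').
\]
At $(Z_1,A_1Z_0)$ the right side is integrable, by \eqref{dist}. Dominated convergence and (K.2) give
$r^\kappa\Ew f(Z/r)\to c_0\int f\,d\mu_0$, where $c_0=\Ew[h_\kappa(Z_1)-h_\kappa(A_1Z_0)]$. Summing over
dyadic annuli yields
\begin{equation}\label{tail}
P(|Z|>r)\le Cr^{-\kappa},
\end{equation}
and hence the asserted convergence with $\mu=c_0\mu_0$.

Suppose that $c_0=0$. Then $P(|Z|>r)=o(r^{-\kappa})$. Choose $s>0$ with $\kappa-1/3<s<\kappa$. By
\eqref{drift}, the function $h_\kappa-h_s$ has drift at least $(1-k(s))h_s(z)-C|z|^{\kappa-1/3}$, which is
positive for large $|z|$. So $G=(h_\kappa-h_s-M)_+$ satisfies \eqref{sub} for large $M$. Moreover
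$1+G(z)\asymp|z|^\kappa$. Put $G_t=G(Z_t)$. The identity $\Ew(G_1\wedge x)=\Ew(G_0\wedge x)$ and
Lemma~\ref{lin} give, for $x\ge1$,
\begin{align*}
\Ew[G_1-G_0;\,G_0\le x]&=\Ew[(G_1-x)_+;\,G_0\le x]+\Ew[(x-G_1)_+;\,G_0>x]\\
&\le Cx^{-1}\Ew[|Z|^{2\kappa};\,|Z|^\kappa\le Cx]+xP(G_0>x).
\end{align*}
The right side tends to zero as $x\to\infty$. The left side is nondecreasing and eventually positive by
\eqref{sub}. Hence $c_0>0$. All coordinates of $Z$ have the same law, so $\mu(z_1>1)>0$. By homogeneity
$\mu(z_1=1)=0$, and the tail of $X_t$ follows.

\paragraph{Part (iii).}
If $Z_0/r\to z\ne0$, then $Z_t/r\to\Pi_tz$ in probability, by Lemma~\ref{lin} and induction. So $(Y_t)$ is
jointly regularly varying. Its forward tail process is $((\Pi_tz)_1)_{t\ge0}$, with $z$ drawn from
$\mu(\,\cdot\mid z_1>1)$. By \eqref{erg} and \eqref{tail},
\[
P(Y_t>r\mid Y_0>r)\le C(r^{-\kappa}+q^{|t|}).
\]
This gives the anticlustering condition of \citet[Sec.~4]{BS} for blocks of length $\sqrt n$. Their mixing
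condition follows from geometric ergodicity. By their results the extremal index of $(Y_t)$ exists, is
positive, and equals the probability that the tail process stays at most $1$ after time $0$. It is less
than $1$ because $(A_1z)_1\ge b_1\eps_1z_1$. The increasing transformation from $Y_t$ to $X_t$ preserves
the extremal index.

\paragraph{Part (iv).}
The matrices are nonnegative, so $k(1)$ is the spectral radius of $\Ew A_1$. This is the positive root $x$
of $\sum_j(a_j+b_j)x^{-j}=1$. Hence $k(1)-1$ has the sign of $\varrho-1$, and log-convexity of $k$ gives
the claim. \qed

\subsection{Auxiliary Results}

In the rest of the appendix $a\ge0$ and $\gamma<0$, and $\mathcal K\subset\mathcal B$ is a compact box with
$\beta$ in its interior.

For $z\in\R^p_*$ the vector $\Pi_pz$ has a Lebesgue density. By invariance, so has $\mu$. In particular the
support of $\mu$ spans $\R^p$, and $\mathcal J$ is positive definite. The matrices $\I_\eta$ and, when
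finite, $\I$ are positive definite as well, because $Z$ has a density and the GPD information is
nonsingular.

\begin{Lem}\label{lln}
Let $\kappa\le1$ and $|F_n(z)|\le C(|z|\wedge r_n)/r_n^2$. Then $n\Ew|F_n(Z)|$ is bounded, and
\[
\sum_{t=1}^nF_n(Z_{t-1})-n\Ew F_n(Z)\to0\qquad\text{in }P^n_\beta\text{-probability}.
\]
If $\kappa<1$ and $r_nF_n(r_n\,\cdot)$ converges locally uniformly on $\R^p_*$ to a continuous $F$, then
$n\Ew F_n(Z)\to\int F\,d\mu$. If $\kappa=1$, then
\begin{equation}\label{loginfo}
\frac1{\log r}\Ew\Big[\frac{ZZ\T}{1+2\xi(Z)};\ |Z|\le r\Big]\to2\mathcal J\qquad(r\to\infty).
\end{equation}
\end{Lem}

\begin{proof}
Boundedness follows from \eqref{tail}. The chain can be coupled with the stationary chain so that the two
agree after a finite time. As $\sup|F_n|\to0$, we may assume stationarity. For $0<s<\kappa$ we have
$|F_n(z)|\le Cr_n^{-1-s}|z|^s$ and $\Ew[|F_n(Z)||Z|^s]\le Cr_n^{-1+s-\kappa}$. By \eqref{erg} the
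covariance at lag $t$ is at most $Cq^tr_n^{-2-\kappa}$. So the sum has variance
$O(nr_n^{-2-\kappa})=o(1)$.

For $\kappa<1$ we have $n\Ew F_n(Z)=r_n^\kappa\Ew[r_nF_n(Z)]$. By \eqref{tail}, the regions $|Z|<r_n/K$ and
$|Z|>Kr_n$ contribute at most $C(K^{\kappa-1}+K^{-\kappa})$. Theorem~\ref{stat}(ii) applies to the rest.
For $\kappa=1$, the same theorem shows that the contribution of the shell $e^i<|Z|\le e^{i+1}$ to the
expectation in \eqref{loginfo} tends to $2\mathcal J$ as $i\to\infty$.
\end{proof}

If $X\sim{\rm GPD}(\sigma,\xi)$, then $\log X$ has density $f_\xi(\,\cdot-\lambda)$, where
\[
\lambda=\log(\sigma/\xi),\qquad f_\xi(w)=\xi^{-1}L(w)(1+e^w)^{-1/\xi}.
\]
With $l=\log f_\xi$, direct calculation gives
\begin{equation}\label{scores}
l'=1-L-L/\xi,\qquad l''=-(1+1/\xi)L(1-L),\qquad \int l'^2f_\xi=\frac1{1+2\xi}.
\end{equation}
For densities put $H^2(f,f')=\int(\sqrt f-\sqrt{f'})^2$. For fixed positive weights
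$\alpha_0,\dots,\alpha_N$ with sum one put
\[
J(q_0,\dots,q_N)=\int\Big(\sum_i\alpha_iq_i-\prod_iq_i^{\alpha_i}\Big).
\]
We write $\Var_\alpha$ for variance with respect to these weights, and $H_z(\beta',\beta'')$ for the
distance $H$ between the conditional laws of one observation with regressor $z$.

\begin{Lem}\label{gpd}
For $\beta',\beta''\in\mathcal K$, $z\in S$ and $\delta=(a'-a'')\T z$,
\begin{equation}\label{upper}
H_z^2(\beta',\beta'')\le C|\eta'-\eta''|^2+C(\delta^2\wedge|\delta|)/|z| .
\end{equation}
Given $c_1,C_1>0$ there is $c>0$ such that
\begin{equation}\label{lower}
H^2(f_\xi,f_\xi(\,\cdot-\delta))\ge c|\delta|/\xi\qquad
\text{for }\xi\ge4,\ c_1\le|\delta|\le C_1\xi .
\end{equation}
For $\boldsymbol\delta=(\delta_0,\dots,\delta_N)$ let $J_\xi(\boldsymbol\delta)$ be the value of $J$ at the
densities $f_\xi(\,\cdot-\delta_i)$. Uniformly for bounded $\boldsymbol\delta$,
\begin{align}
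J_\xi(\boldsymbol\delta)&=\frac{\Var_\alpha(\boldsymbol\delta)}{2(1+2\xi)}
+O(|\boldsymbol\delta|^3/\xi)&&(\xi\ge b_0),\label{taylor}\\
\xi J_\xi(\boldsymbol\delta)&\to J_\infty(\boldsymbol\delta)
:=\int\Big(\sum_i\alpha_iL(w-\delta_i)-\prod_iL(w-\delta_i)^{\alpha_i}\Big)dw
&&(\xi\to\infty).\label{edge}
\end{align}
\end{Lem}

\begin{proof}
At fixed $\lambda$ the score for $\log\xi$ is $\eps-1$, with $\eps$ as in \eqref{rec}, and has variance
one. By \eqref{scores} the information for $\lambda$ is at most one. On $\mathcal K$ the shape is
comparable to $|z|$. So changing $\eta'$ to $\eta''$ moves $\lambda$ and $\log\xi$ by at most
$C|\eta'-\eta''|$, which gives the first term of \eqref{upper}. Changing $a'$ to $a''$ shifts $f_\xi$ by
$|\delta|$. For this shift $H^2\le\delta^2/(4+8\xi)$ by \eqref{scores}. Also
$H^2\le|\delta|\int|f_\xi'|\le2|\delta|/\xi$, since $f_\xi$ is unimodal and at most $1/\xi$.

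For \eqref{lower} we may take $\delta>0$. On $[0,\delta/2]$ we have $f_\xi\ge c/\xi$. Log-concavity of $L$
gives $L(w-\delta)/L(w)\le L(-\delta/2)/L(\delta/2)=e^{-\delta/2}$ there. Hence
\[
\frac{f_\xi(w-\delta)}{f_\xi(w)}=e^{\delta/\xi}\Big(\frac{L(w-\delta)}{L(w)}\Big)^{1+1/\xi}
\le e^{-\delta/4},
\]
and integration over $[0,\delta/2]$ proves \eqref{lower}.

By \eqref{scores}, $x_i=l(w-\delta_i)-l(w)$ is bounded and equals
$-\delta_il'(w)+O(\delta_i^2L(w)(1-L(w)))$. Therefore
\[
\sum_i\alpha_ie^{x_i}-e^{\sum_i\alpha_ix_i}
=\tfrac12l'^2\Var_\alpha(\boldsymbol\delta)+O\big(|\boldsymbol\delta|^3(l'^2+L(1-L))\big).
\]
Integration against $f_\xi\le1/\xi$ gives \eqref{taylor}. The same expansion and $\xi f_\xi\le L$ bound the
integrand of $\xi J_\xi$ by $C(L(1-L)+f_\xi/\xi)$. As $\xi f_\xi\to L$ locally uniformly, \eqref{edge}
follows.
\end{proof}

\begin{Lem}\label{bounds}
Let $\mathcal U_n=\{u:\beta_{n,u}\in\mathcal K\}$. There are events $\Omega_n$ with
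$P^n_\beta(\Omega_n)\to1$ such that $\zeta_n(u)=\LR_n(u)^{1/2}1_{\Omega_n}$ satisfies, for large $n$ and
all $u,u'\in\mathcal U_n$,
\begin{align}
\Ew\zeta_n(u)&\le e^{-c|u|}&&\text{if }|u|\ge1,\label{decay}\\
\Ew(\zeta_n(u)-\zeta_n(u'))^2&\le C|u-u'|&&\text{if }|u-u'|\le1.\label{cont}
\end{align}
\end{Lem}

\begin{proof}
Put $\mathcal H_t(u,u')=\sum_{i\le t}H^2_{Z_{i-1}}(\beta_{n,u},\beta_{n,u'})$. We first show that, with
probability tending to one, for all $u,u'\in\mathcal U_n$,
\begin{equation}\label{good}
\mathcal H_n(u,u')\le C|u-u'|\ \text{ if }|u-u'|\le1,\qquad
\mathcal H_n(0,u)\ge c|u|\ \text{ if }|u|\ge1 .
\end{equation}
By \eqref{upper}, the first inequality holds when $r_n^{-2}\sum_t(|Z_{t-1}|\wedge r_n)\le C$. This follows
from Lemma~\ref{lln} if $\kappa\le1$, and from the ergodic theorem if $\kappa>1$.

For the second, take small balls around $p+1$ affinely independent points of $(1,\infty)^p$. On at least
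one of them, a given affine function has modulus at least $c$ times the norm of its coefficients. With
probability tending to one, each ball is visited at least $cn$ times. On compact subsets of
$\R\times(0,\infty)$ the Hellinger distance between GPDs is at least a multiple of the distance in
$(\log\sigma,\xi)$, since the family is identifiable and continuously $L_2$ differentiable with nonsingular
information. Thus
\begin{equation}\label{bulk}
\mathcal H_n(0,u)\ge c\,(|g|^2+n|v|^2/r_n^2).
\end{equation}
This suffices if $\kappa>1$ or $|g|\ge|v|$. It also suffices if $\kappa=1$ and $|v|>n^{1/4}$.

In the remaining cases $|v|\ge|u|/2\ge1/2$. The triangle inequality, \eqref{upper} and \eqref{bulk} give
\[
\mathcal H_n(0,(0,v))\le2\mathcal H_n(0,u)+C|g|^2\le C\mathcal H_n(0,u).
\]
So it is enough to show $\mathcal H_n(0,(0,v))\ge c|v|$.

If $\kappa=1$ and $|v|\le n^{1/4}$, keep the terms with $|Z_{t-1}|\le n^{1/4}$. Their shifts
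$v\T Z_{t-1}/r_n$ tend to zero uniformly. Since $J=H^2/2$ for two equal weights, \eqref{taylor} gives
\[
\mathcal H_n(0,(0,v))\ge c\,v\T\Big(r_n^{-2}\sum_t\frac{Z_{t-1}Z_{t-1}\T}{1+2\xi_t}\,
1\{|Z_{t-1}|\le n^{1/4}\}\Big)v .
\]
By Lemma~\ref{lln} the matrix tends to $\mathcal J/2$ in probability.

If $\kappa<1$, take small balls $B_1,\dots,B_p$ around linearly independent points of the support of $\mu$.
By Lemma~\ref{lln}, with probability tending to one each $r_nB_i$ is visited at least $cr_n$ times. For
every $v$, on one of these sets the shift has modulus comparable to $|v|$, and the shape is comparable to
$r_n$. Also $|v|\le Cr_n$. By \eqref{lower} each such visit contributes at least $c|v|/r_n$. This proves
\eqref{good}, and we let $\Omega_n$ be the event on which it holds.

The process $\LR_t(u)^{1/2}\exp(\mathcal H_t(0,u)/2)$, $t\le n$, is a supermartingale. Here $\LR_t(u)$
denotes the likelihood ratio of $\beta_{n,u}$ for the first $t$ observations. This gives \eqref{decay}.
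Next let $\tau$ be the last $t\le n$ with $\mathcal H_t(u,u')\le C|u-u'|$. As $\mathcal H$ is predictable,
$\tau$ is a stopping time, and $\tau=n$ on $\Omega_n$. Now \eqref{cont} follows from
\begin{align*}
\Ew\big(\LR_\tau(u)^{1/2}-\LR_\tau(u')^{1/2}\big)^2
&=\Ew\sum_{t\le\tau}\big(\LR_{t-1}(u)\LR_{t-1}(u')\big)^{1/2}
H^2_{Z_{t-1}}(\beta_{n,u},\beta_{n,u'})\\
&\le\tfrac12\big(\Ew_{\beta_{n,u}}+\Ew_{\beta_{n,u'}}\big)\mathcal H_\tau(u,u')\le C|u-u'|.\qedhere
\end{align*}
\end{proof}

\subsection{Proof of Theorem~\ref{limit}}

We use two facts from the theory of experiments \citep{LC,JMS}. Finite experiments converge weakly if their
Hellinger transforms $\int\prod_idP_i^{\alpha_i}$ converge for all positive weights. For Poisson processes
with intensities $q_i$, this transform is $\exp(-J(q_0,\dots,q_N))$; in particular, equivalent intensities
at finite Hellinger distance give equivalent laws.

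Fix $u_0=0,u_1,\dots,u_N$ with $u_i=(g_i,v_i)$, and positive weights $\alpha_i$. Let $j_n(z)$ be the value
of $J$ at the conditional densities with regressor $z$ and parameters $\beta_{n,u_i}$. Define $j_n^g$ in
the same way with all $v_i$ set to zero, and $j_n^v$ with all $g_i$ set to zero. Write the Hellinger
transform of the asserted limit as $e^{-\Psi}$. The main step is to show that
\begin{equation}\label{sumj}
\sum_{t=1}^nj_n(Z_{t-1})\to\Psi<\infty\qquad\text{in probability}.
\end{equation}

\paragraph{A perturbation bound.}
The function $\phi(x)=\sum_i\alpha_ix_i^2-\prod_ix_i^{2\alpha_i}$ on $\R_+^{N+1}$ is continuous and
homogeneous of degree two. It is smooth near the open diagonal, on which it vanishes together with its
gradient. With ${\rm osc}(x)=\max_i|x_i-x_0|$, it follows that for every $\epsilon>0$
\begin{equation}\label{phi}
\phi(x)\le C\,{\rm osc}(x)^2,\qquad
|\phi(x')-\phi(x)|\le\epsilon\,{\rm osc}(x)^2+C_\epsilon|x-x'|^2 .
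\end{equation}
Indeed, after normalizing $|x|\vee|x'|=1$, use Taylor's formula when ${\rm osc}(x)$ and $|x-x'|$ are both
small, and uniform continuity otherwise. We apply \eqref{phi} to square roots of densities. By
\eqref{upper},
\begin{equation}\label{jbound}
j_n^g\le C/n,\qquad j_n^v(z)\le C(|z|\wedge r_n)/r_n^2,\qquad
j_n(z)\le C/n+C(|z|\wedge r_n)/r_n^2 .
\end{equation}

\paragraph{The case $\kappa>1$.}
For fixed $z$, $L_2$ differentiability of the GPD gives
\[
nj_n(z)\to\tfrac12\sum_i\alpha_i(u_i-\bar u)\T\I(z)(u_i-\bar u),\qquad \bar u=\sum_i\alpha_iu_i .
\]
Since $nj_n(z)\le C|z|$ and $\Ew|Z|<\infty$, the convergence also holds in $L_1$ of the stationary law.
Coupling with the stationary chain and the ergodic theorem give \eqref{sumj}.

\paragraph{The case $\kappa\le1$.}
We first separate $g$ from $v$. Use \eqref{phi} and \eqref{upper} to compare $j_n$ with $j_n^g$ on
$\{|z|\le K\}$, and with $j_n^v$ on $\{|z|>K\}$. Together with \eqref{jbound} and Lemma~\ref{lln} this
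yields
\[
n\Ew|j_n-j_n^g-j_n^v|(Z)\le C\epsilon+C_\epsilon\big(Kn/r_n^2+P(|Z|>K)\big).
\]
Let $n\to\infty$, then $K\to\infty$, then $\epsilon\to0$. It follows that $j_n$ may be replaced by
$j_n^g+j_n^v$ in \eqref{sumj}. Because $nj_n^g$ is bounded, the preceding argument shows that
$\sum_tj_n^g(Z_{t-1})$ converges to the exponent of the experiment $\mathcal N(g,\I_\eta^{-1})$.

By Lemma~\ref{lln} it remains to find the limit of $n\Ew j_n^v(Z)$, where
$j_n^v(z)=J_{\xi(z)}\big((v_i\T z/r_n)_i\big)$. Let $\kappa=1$. By \eqref{tail}, the region $|Z|>r_n$
contributes $O(n/r_n^2)=o(1)$. On $|Z|\le r_n$ we use \eqref{taylor}, whose error term contributes at most
$Cnr_n^{-3}\Ew[|Z|^2;|Z|\le r_n]=o(1)$. Since $nr_n^{-2}\log r_n\to1/2$, \eqref{loginfo} gives
\[
n\Ew j_n^v(Z)\to\tfrac12\sum_i\alpha_i(v_i-\bar v)\T\mathcal J(v_i-\bar v).
\]
Now let $\kappa<1$. By \eqref{edge}, $r_nj_n^v(r_nz)\to J_\infty((v_i\T z)_i)/(b\T z)$ locally uniformly on
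$\R^p_*$. Lemma~\ref{lln} gives
\begin{equation}\label{poisexp}
n\Ew j_n^v(Z)\to\int J_\infty\big((v_i\T z)_i\big)\,\nu(dz)<\infty .
\end{equation}
This is the exponent of the Poisson experiment \eqref{pois}. So \eqref{sumj} holds, and the limit laws are
equivalent.

\paragraph{Convergence of the transforms.}
Put $R_t=\prod_{i\le t}(1-j_n(Z_{i-1}))$ and $W_t=\prod_{i\ge1}\LR_t(u_i)^{\alpha_i}$, with $\LR_t$ as in
the proof of Lemma~\ref{bounds}. Then $R$ is predictable and $W/R$ is a martingale with mean one. By
\eqref{sumj} and $\sup j_n\to0$ we have $R_n\to e^{-\Psi}$ in probability. Let $\tau$ be the last $t\le n$
with $R_t\ge e^{-\Psi}/2$. Then $P(\tau=n)\to1$ and $\Ew[W_\tau/R_\tau]=1$. By H\"older's inequality,
$W_\tau$ and $W_n$ are bounded in $L_{1/(1-\alpha_0)}$, and hence uniformly integrable. Therefore
$\Ew W_n\to e^{-\Psi}$, which proves (i)--(iii).

\paragraph{The last two assertions.}
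By Theorem~\ref{stat}, $\Ew|Z|<\infty$ if and only if $\varrho<1$. In that case the bound
$H_z^2(\beta,\beta')\le C|z||\beta-\beta'|^2$ and dominated convergence give $L_2$ differentiability.
Otherwise the score for $a$ is not square integrable, and $L_2$ differentiability fails.

Let $\varrho>1$, and suppose that LAN with nonsingular information holds for some $D_n\to0$. Write
$\beta+D_nh=\beta_{n,B_nh}$. By \eqref{decay} the matrices $B_n$ are bounded, so $B_n\to B$ along a
subsequence. By \eqref{cont}, $\LR_n(B_nh)$ then converges in law to $\LR(Bh)$. Nonsingularity forces $B$
to be invertible. Hence $-\log\Ew\LR(u)^{1/2}$ is a positive definite quadratic form in $u$. But $\nu$ is
homogeneous of degree $-1-\kappa$, so by \eqref{poisexp} its value at $u=(0,v)$ is homogeneous of degree
$1+\kappa<2$ in $v$. This is a contradiction. \qed

\subsection{Proof of Theorem~\ref{est}}

\paragraph{Convergence of the posterior.}
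Extend $\zeta_n$ by zero outside $\mathcal U_n$. Let $Q$ be a unit cube at distance $R\ge1$ from the
origin. Divide it into $N^m$ equal cubes, $N\ge m$. On the intersection of each with $\mathcal U_n$,
approximate $\zeta_n$ by its value at one point. By \eqref{decay} and \eqref{cont},
\[
\Ew\|\zeta_n\|_{L_2(Q)}\le N^{m/2}e^{-cR}+CN^{-1/2}.
\]
Choose $N\asymp e^{cR/m}$ and sum over cubes. This gives
\begin{equation}\label{posttail}
\Ew\Big(\int_{|u|>R}(1+|u|)\,\zeta_n(u)^2\,du\Big)^{1/2}\le Ce^{-cR}.
\end{equation}
By Fatou's lemma $\zeta=\LR^{1/2}$ inherits \eqref{decay} and \eqref{cont}. So it has a measurable version,
which also satisfies \eqref{posttail}. As $\LR>0$, the quantities $\pi$ and $\hat u$ are well defined.

On bounded sets, \eqref{cont} shows that the step functions approximate $\zeta_n$ in $L_2$, uniformly in
$n$. By Theorem~\ref{limit} and \eqref{posttail}, $\LR_n1_{\mathcal U_n}$ therefore converges in law to
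$\LR$ in $L_1((1+|u|)du)$, jointly with its values at finitely many points. The prior density is bounded,
and it is continuous and positive at $\beta$. So the posterior density $\pi_n$ of $u$ converges in law to
$\pi$ in the same space.

Passing to subsequences, we may assume $u_n\to u$. By \eqref{cont}, $(\pi_n,\LR_n(u_n))$ converges in law
to $(\pi,\LR(u))$. By Le~Cam's third lemma, under $\beta_{n,u_n}$ the limit law of $\pi_n$ is the law of
$\pi$ under $u$.

\paragraph{Invariance.}
The limit experiment is translation invariant. The parameter acts on the Gaussian vectors by shifts, and on
the Poisson points by the shear $(z,w)\mapsto(z,w+v\T z)$. So the law of $\pi(u+\cdot)$ under $u$ is the
law of $\pi$ under $0$. This proves (i). For a nonnegative functional $\Phi$ it also gives
\[
\Ew_0[\pi(u)\,\Phi(\pi(u+\cdot))]=\Ew_u[\pi(0)\,\Phi(\pi(u+\cdot))]=\Ew_0[\pi(-u)\,\Phi(\pi)].
\]
Integration over $u$ yields
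\begin{equation}\label{pitman}
\Ew_0\int\Phi(\pi(u+\cdot))\,\pi(u)\,du=\Ew_0\Phi(\pi).
\end{equation}
Take $\Phi(\pi)=1\{\int_{u_j\le0}\pi\le\alpha\}$. By the probability integral transform the inner integral
in \eqref{pitman} equals $\alpha$. So $\int_{u_j\le0}\pi$ is uniform on $(0,1)$, and (ii) follows.

With $\Phi(\pi)=(\int u_j\pi)^2$, identity \eqref{pitman} gives $\Ew\hat u_j^2=\Ew\Var_\pi(u_j)>0$. To see
that this is finite, note that $\zeta(0)=1$ and \eqref{cont} imply
$P(\|\zeta\|_{L_2}<\epsilon^{m/2}/2)\le C\epsilon$ for small $\epsilon$. With \eqref{posttail} and
$1\wedge x\le\sqrt x$ we get
\[
\Ew\int_{|u|>R}\pi\le C\epsilon+C\epsilon^{-m/2}e^{-cR}.
\]
For $\epsilon=e^{-cR/m}$ this decays exponentially in $R$.

\paragraph{The minimax bound.}
Let $Q_M=\{|u|\le M\}$ and $\ell_K(x)=K\wedge x^2$. The maximal risk over $Q_M$ is at least the average
risk, and hence at least
\[
\frac1{{\rm vol}(Q_M)}\,\Ew\inf_{x\in\R}\int_{Q_M}\ell_K(x-u_j)\,\LR_n(u)\,du .
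\]
The infimum is a nonnegative continuous functional of $\LR_n\in L_1(Q_M)$. So the lower limit in $n$ is at
least the same expression with $\LR$. By invariance, that expression is the average over $u'\in Q_M$ of
\[
\Ew_0\inf_x\int\ell_K(x-u_j)\,\pi(du\mid Q_M-u').
\]
For any fixed ball, the proportion of $u'\in Q_M$ for which $Q_M-u'$ contains that ball tends to one as
$M\to\infty$. Hence the average tends to $\Ew_0\inf_x\int\ell_K(x-u_j)\pi(u)\,du$. As $K\to\infty$ this
increases to $\Ew_0\Var_\pi(u_j)=\Ew\hat u_j^2$, which is the asserted bound. For $T_n=\hat\beta_n$,
part~(i) shows that the maximal risk over $Q_M$ tends to $\Ew\ell_K(\hat u_j)$. Letting $K\to\infty$ gives
equality. \qed

\end{document}
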